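\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Conditions}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bpi}{\bm{\pi}}

\begin{document}

\title{Matrix geometric approximation of reflected random walks: polylogarithmic order in the quarter plane and its failure in the octant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many geometric terms are needed to approximate the equilibrium distribution of a reflected random walk. The walks are irreducible, positive recurrent and partially homogeneous, have bounded steps and finitely many background states, and satisfy uniform local non-degeneracy conditions. Let $L$ be the side of a box that carries all but $\eps/2$ of the equilibrium mass. In the quarter plane, we prove that a matrix geometric expression of order $O(\log L\,\log(L/\eps))$ has $\ell^1$ error at most $\eps$. The bound is uniform in the drift, the boundary behaviour and the distance to instability, and the geometric ratios can be chosen in advance. Given $L$, an approximation with error $4\eps$ can be computed in a number of operations polynomial in $\log(L/\eps)$. The fork-join queue in heavy traffic shows that the order is optimal over a range of accuracies. In every dimension, order $O(\sqrt L\,\log(L/\eps))$ suffices. From dimension three onwards the exponent $1/2$ cannot be lowered, even for nearest neighbour walks at a fixed accuracy.\\

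\noindent{\bf Keywords}: Random walks; Matrix geometric approach; Spectral truncation; Drift condition; Product-forms; Rational approximation.
\end{abstract}

\section{Introduction}
The aim of this paper is to find out how large a finite matrix geometric model must be in order to reproduce the equilibrium distribution of a reflected random walk. If one coordinate is taken as the level, such a walk is a Quasi-Birth-Death (QBD) process with infinitely many phases, and its rate matrix $\bm R$ is infinite. The usual remedy is to cut the state space at some size $L$, which grows without bound as the walk approaches instability. Kapodistria and Palmowski \cite{KP} proposed to truncate the spectrum of $\bm R$ instead. They did so for planar nearest neighbour walks without interior steps to the North, North-East and East, whose equilibrium distribution is an explicit series of product-forms.

For a general walk no such series is available. We show that spectral truncation works nevertheless, and that its cost is decided by the dimension. Under the non-degeneracy conditions of Section \ref{sec:model}, every stable planar walk can be compressed from $L$ levels to a polylogarithmic number of geometric terms. In three or more dimensions about $\sqrt L$ terms suffice, and no smaller power of $L$ does in general.

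\subsection{Literature overview}
Exact solutions are known for special classes. The compensation approach \cite{AWZ} yields the series used in \cite{KP}, and the boundary value problem method \cite{FIM} treats planar nearest neighbour walks without background states. For Markov modulated planar walks, Ozawa obtained tail asymptotics \cite{Oz1} and drift criteria for stability \cite{Oz2}. Tail asymptotics concern one fixed walk, and do not give approximations that are uniform near instability.

Regarding state space truncation, the authors of \cite{KST,LNT} show that it may fail to recover the decay rate, and convergent augmentation schemes are constructed in \cite{BL}. Computable error bounds are given in \cite{Mas}, where their deterioration in heavy traffic is also observed. In \cite{CBG,BG}, a planar walk is compared with a perturbed walk whose invariant measure is a sum of geometric terms. This gives error bounds, but no rate in the number of terms.

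Low rank structure has also been exploited numerically, in the quasi-Toeplitz arithmetic of \cite{BMM} and the tensor methods of \cite{KM}. The closest rigorous results that we know are the singular value bounds for cyclic reduction in \cite{BMR}, and the logarithmic rank bounds for positive definite Hankel matrices in \cite{BT}. The latter apply to positive mixtures of geometric sequences, whereas the series of \cite{AWZ} already have coefficients of both signs. We know of no earlier bound on the order that is uniform over the stable planar walks considered here, and of no earlier separation between dimensions two and three.

Several of our tools are classical. Geometrically clustered poles, and the integral behind our planar lower bound, are due to Newman \cite{New}. Error formulas in terms of Blaschke products are found in Walsh \cite{Wal}. The boundary analysis of Section \ref{sec:drift} is a quantitative form of the induced chain method \cite{FMM,Oz2}. The example in the octant uses the attraction of a corner by oblique reflection \cite{VW} and a trace argument of Fan and Hoffman \cite{FH}.

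\subsection{Background: finite phases}
For a stable QBD with finitely many phases, the level vectors satisfy $\bpi_{n+1}=\bpi_n\bm R$ for $n\ge1$, see \cite{Neuts}. Hence
\begin{equation}\label{resolvent}
\bm\Pi(z):=\sum_{n\ge0}\bpi_nz^n=\bpi_0+\bpi_1(z^{-1}\bm I-\bm R)^{-1}
\end{equation}
is rational, of a degree bounded independently of the load. This settles the case of one dimension. With infinitely many phases, $\bm\Pi$ may have branch points, and we do not try to locate its singularities. We prove only that in the plane they avoid a fixed region. This is enough for rational approximation.

The remainder is arranged as follows. Section \ref{sec:model} describes the model and states the results. Section \ref{sec:drift} draws uniform estimates from the drift condition, and Section \ref{sec:spec} turns them into spectral information. Section \ref{sec:calc} contains the approximation and the algorithm. The lower bounds are proved in Sections \ref{sec:fj} and \ref{sec:oct}, and Section \ref{sec:concl} concludes.

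\section{Model description}\label{sec:model}
Let $Z_t=(X(t),J_t)$ be an irreducible positive recurrent Markov chain on $\mathbb Z_+^d\times F$, where $F$ is a finite set of background states. Let $P$ be its transition matrix and $\bpi$ its equilibrium distribution. Continuous time models are included by uniformisation. We fix an integer $b\ge1$ and a number $\kappa>0$, and assume the following throughout.

\begin{condition}\label{cond}\leavevmode
\begin{itemize}
\item[i)] {\bf Step size:} in one step each coordinate changes by at most $b$.
\item[ii)] {\bf Homogeneity:} the law of $(X(1)-X(0),J_1)$ given $Z_0=(x,j)$ depends on $x$ only through $\min(x_1,b),\dots,\min(x_d,b)$.
\item[iii)] {\bf Mixing:} $P^b((x,j),(x',j'))\ge\kappa$ for all $j,j'\in F$ and all $x'\in\{x,x-e_1,\dots,x-e_d\}\cap\mathbb Z_+^d$.
\item[iv)] {\bf Reflection:} $\PP_{(x,j)}(X_i(b)>x_i)\ge\kappa$ whenever all coordinates other than $x_i$ are at least $2b^2$.
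\end{itemize}
\end{condition}

Without background states, iii) and iv) hold as soon as staying put and all admissible steps $\pm e_i$ have probabilities bounded from below. They also hold for the join the shortest queue model of \cite{KP}. Nothing is assumed about the drift or the directions of reflection, and $\bpi$ need not have a finite mean.

The letters $c,C$ denote positive constants that may change from line to line. Outside Section \ref{sec:oct}, they and the constants in $O(\cdot)$ depend only on $d$, $|F|$, $b$ and $\kappa$. We write $\|\cdot\|$ for the $\ell^1$ norm and $y^\pm=\max(\pm y,0)$. The \emph{drift} of a function of the state is its expected increment in one step.

We call $x_1$ the \emph{level} and $\phi=(x_2,\dots,x_d,j)$ the \emph{phase}. The row vector $\bpi_n$ contains the equilibrium probabilities of level $n$.

\begin{defn}
Let $0<\eps\le1/2$. The truncation size $L(\eps)$ is the least integer $L\ge2$ with $\bpi(\max_ix_i\ge L)\le\eps/2$. The matrix geometric order $N(\eps)$ is the least $N$ such that
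\begin{equation}\label{order}
\sum_{n\ge0}\|\bpi_n-\bm u\widehat{\bm R}^n\bm V\|\le\eps
\end{equation}
for some complex row vector $\bm u$, some complex $N\times N$ matrix $\widehat{\bm R}$, and some matrix $\bm V$ with $N$ summable rows.
\end{defn}

Discarding the high levels corresponds to a nilpotent $\widehat{\bm R}$ and gives $N(\eps)\le L(\eps)$. Our upper bounds use real product-forms. For a finite set $\mathcal A\subset(0,1)$, let $\mathcal V(\mathcal A)$ be the real span of the functions
\[
(x,j)\mapsto a_1^{x_1}\cdots a_d^{x_d}\one\{j=j'\},\qquad a_1,\dots,a_d\in\mathcal A,\quad j'\in F.
\]
Its elements have the form in \eqref{order} with $\widehat{\bm R}=\mathrm{diag}(\mathcal A)$. The ratios are taken from the disjoint sets
\[
\mathcal A_{r,k}=\{1-2^{-r}(1+l/k):\ l=0,\dots,k-1\},\qquad r=1,2,\dots
\]

\begin{thm}[Quarter plane]\label{thm:plane}
Let $d=2$, assume Conditions \ref{cond}, and let $L\ge L(\eps)$.
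\begin{itemize}
\item[i)] Put $k=\lceil C\log(L/\eps)\rceil$ and $\mathcal A=\bigcup_{r\le\lceil\log_2L\rceil}\mathcal A_{r,k}$. Then $\|\bpi-\nu\|\le\eps$ for some $\nu\in\mathcal V(\mathcal A)$. In particular,
\[
N(\eps)\le C\log L\,\log(L/\eps).
\]
\item[ii)] Given $L$, $\eps$ and the transition probabilities, a combination $\nu$ of product-forms with $\|\bpi-\nu\|\le4\eps$ can be computed in $O(\log^{12}(L/\eps))$ arithmetic operations.
\end{itemize}
\end{thm}

\begin{thm}[Every dimension]\label{thm:all}
Under Conditions \ref{cond}, $N(\eps)\le C\sqrt L\,\log(L/\eps)$ for all $L\ge L(\eps)$.
\end{thm}

\begin{thm}[Optimality]\label{thm:lower}\leavevmode
\begin{itemize}
\item[i)] Consider the symmetric two-server fork-join queue with load $1-\Delta$. If $\Delta$ is sufficiently small and $e^{-1/\Delta}\le\eps\le\Delta$, then
\[
N(\eps)\ge c\log L(\eps)\,\log(L(\eps)/\eps).
\]
\item[ii)] For every $d\ge3$ and $\eta>0$ there are $\kappa,\eps>0$ and a sequence of positive recurrent nearest neighbour walks on $\mathbb Z_+^d$ along which
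\[
L(\eps)\to\infty\qquad\text{and}\qquad N(\eps)\ge L(\eps)^{1/2-\eta}.
\]
These walks satisfy Conditions \ref{cond} with $b=|F|=1$, and every admissible step $\pm e_i$ has probability at least $\kappa$.
\end{itemize}
\end{thm}

\subsection{QBD structure}
Let $\bm A_s(\phi,\phi')$ be the probability, at a level $n\ge b$, that the level changes by $s$ and the phase moves from $\phi$ to $\phi'$. Put $\bm A(z)=\sum_s\bm A_sz^s$, and define $\bm B_n(z)$ in the same way for the levels $n<b$.

The \emph{free walk} uses the matrices $\bm A_s$ at all levels $n\in\mathbb Z$. We write $Y_t$ for the displacement of its level. It agrees with $Z$ up to the first time that the level is below $b$, and it inherits iii) and iv). Any other coordinate can be freed in the same way.

For the algorithm we also need restarts. Fix a state $o=(0,j_0)$, with phase $\phi_0$. For $0\le\omega<1$, let $\bpi^\omega$ be the equilibrium distribution of the chain that at each step jumps to $o$ with probability $\omega$ and otherwise follows $P$. Thus $\bpi^0=\bpi$ and
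\begin{equation}\label{restart}
\bpi^\omega=(1-\omega)\bpi^\omega P+\omega\one_o .
\end{equation}
For $0<|z|\le1$, the generating function $\bm\Pi^\omega(z)=\sum_n\bpi^\omega_nz^n$ therefore satisfies
\begin{equation}\label{kernel}
\bm\Pi^\omega(z)\big(\bm I-(1-\omega)\bm A(z)\big)=\bm\Psi(z):=\omega\one_{\phi_0}+(1-\omega)\sum_{n<b}z^n\bpi^\omega_n\big(\bm B_n(z)-\bm A(z)\big).
\end{equation}

\section{Drift condition and uniform estimates}\label{sec:drift}
In this section $d=2$, and we write a phase as $\phi=(m,j)$ with $m=x_2$. Away from both axes, the background process is a Markov chain whose $b$-step probabilities are at least $\kappa$. Let $\mu=(\mu_1,\mu_2)$ be the interior drift of $X$, averaged over the equilibrium of that chain. We first replace the whole boundary layer by a single direction of reflection.

\begin{lem}\label{lem:refl}
There are numbers $\beta,\gamma$ and an $\mathbb R^2$-valued function $h$ of the phase, with $|\beta|,|h|\le C$ and $c\le\gamma\le C$, such that under the free walk $X+h$ has drift
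\[
\mu+\gamma\,(\beta,1)\,\one\{\phi=\phi_0\}.
\]
The martingale part $M$ of $X+h$, with $M(0)=0$, has increments bounded by $C$. For some integer $\tau\le C$, the conditional covariance of $M(t+\tau)-M(t)$ given the past is at least $c\bm I$.
\end{lem}

\begin{proof}
The Poisson equation of the interior background chain gives a function $h_0(j)$, bounded by $C$, such that $X+h_0$ has drift $\mu+\psi(\phi)$. Here $|\psi|\le C$, and $\psi=0$ for $m\ge b$.

Let $T\ge0$ be the first time that the phase $\Phi_t$ equals $\phi_0$. By iii), from any phase with $m<b$ we have $T\le b^2$ with probability at least $\kappa^b$. The expected number of visits to $\{m<b\}$ before $T$ is therefore at most $C$, and so is the size of
\[
h_1(\phi)=\E_\phi\sum_{t<T}\psi(\Phi_t).
\]
The drift of $h_1$ is $-\psi$ outside $\phi_0$. Hence $X+h_0+h_1$ has drift $\mu+r\one\{\phi=\phi_0\}$ for a vector $r$ with $|r|\le C$.

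Start at $\phi_0$, and stop when $X_2\ge2\sup|h_0+h_1|+1$. By iv) this takes a mean time at most $C$. Optional stopping gives $1\le C(\mu_2^++r_2^+)$, so $r_2\ge c$ or $\mu_2\ge c$. In the first case take $h=h_0+h_1$.

In the second case, iv) and Azuma's inequality show that, with probability at least $c$, the phase does not visit $\phi_0$ after time $C$. The mean number of visits to $\phi_0$ is then at most $C$, so the probability $q$ of never returning to $\phi_0$ is at least $c$. The function $\PP_\phi(T=\infty)$ has drift $q\one\{\phi=\phi_0\}$. We add a bounded multiple of it to the second component of $h_0+h_1$, so as to make $r_2=1$. In both cases put $\gamma=r_2$ and $\beta=r_1/r_2$.

For the covariance, fix a unit vector $v$ and an index $i$ with $|v_i|\ge1/2$. Put $n=\lceil4\sup|h|+2\rceil$. By iv), after $b(nb^2+1)$ steps we have $X_2>nb^2$ with probability at least $c$. In that case $\phi_0$ cannot be reached in the next $nb$ steps. By iii), the displacement over those steps takes each of the values $0$ and $-ne_i$ with probability at least $\kappa^n$. The corresponding increments of $v\cdot M$ differ by at least $1$. Since martingale increments are orthogonal, the claim follows.
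\end{proof}

The next proposition contains the weak form of Neuts' drift condition. It is the only consequence of stability that our estimates use.

\begin{prop}\label{prop:path}
Start the free walk with $X_2(0)=m$. Put $D(t)=\mu_1t+\beta(m+\mu_2t)^-$ and $M_2^*(t)=\max_{s\le t}|M_2(s)|$. Then
\begin{equation}\label{path}
X_2(t)=(m+\mu_2t)^++O(1+M_2^*(t)),\qquad Y_t=D(t)+M_1(t)+O(1+M_2^*(t)).
\end{equation}
Moreover, $\mu_1+\beta\mu_2^-\le0$, and consequently
\begin{equation}\label{fluid}
\mu_1^+\le C\mu_2^-,\qquad D(t)\le\min(\mu_1^+t,\,Cm).
\end{equation}
\end{prop}

\begin{proof}
Let $\Lambda_t$ be $\gamma$ times the number of visits to $\phi_0$ before time $t$. By Lemma \ref{lem:refl},
\[
X(t)=X(0)+\mu t+(\beta,1)\Lambda_t+M(t)+O(1).
\]
From $X_2(t)\ge0$ and $\Lambda_t\ge0$ we get $\Lambda_t\ge(m+\mu_2t)^--M_2^*(t)-C$. At the last visit to $\phi_0$ before $t$, if there is one, $X_2$ vanishes. Since $(m+\mu_2s)^-$ is nondecreasing in $s$, this gives $\Lambda_t\le(m+\mu_2t)^-+M_2^*(t)+C$. Equation \eqref{path} follows.

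In particular, $Y_t/t\to\mu_1+\beta\mu_2^-$ almost surely. If this limit were positive, then $Z$ would escape to infinity with positive probability from a sufficiently high level, contrary to recurrence. So the limit is nonpositive, and $\mu_1^+\le|\beta|\mu_2^-$.

If $\mu_2\ge0$, then $D(t)=\mu_1t\le0$. Otherwise $D$ has slope $\mu_1$ until time $m/\mu_2^-$ and a nonpositive slope afterwards. This proves \eqref{fluid}.
\end{proof}

Both results also hold with the coordinates interchanged. We denote the corresponding objects by $\tilde\beta,\tilde h,\tilde M,\tilde D$.

By \eqref{fluid}, the level can rise faster than diffusively only if $\mu_1>0$ and $m$ is large. We now show that, when $\mu_1>0$, the low levels carry very little mass at large $m$. This is the step that has no analogue in the octant.

\begin{prop}\label{prop:exp}
For $0\le\eta\le1$ and $\phi=(m,j)$,
\begin{equation}\label{expY}
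\E_\phi e^{\eta Y_t^+}\le C\exp\big(C\eta^2t+\eta\min(\mu_1^+t,Cm)\big).
\end{equation}
If $\mu_1>0$, then for all $0\le\omega<1$,
\begin{equation}\label{expB}
\sum_{n<b}\sum_{m,j}\bpi^\omega_n(m,j)\,e^{c\mu_1m}\le C\mu_1^{-2}.
\end{equation}
\end{prop}

\begin{proof}
The first bound follows from \eqref{path}, \eqref{fluid} and the maximal form of Azuma's inequality.

Let $\mu_1>0$, so that $\mu_2<0$ by \eqref{fluid}. Put
\[
W=(x_2+\tilde h_2)-(1+|\tilde\beta|)(x_1+\tilde h_1).
\]
The increments of $W$ are bounded by $C$. On $\{x_2\ge b\}$ its drift is at most $-\mu_1$, by Lemma \ref{lem:refl}. On $\{x_2<b\}$, which contains $o$, we have $W\le C$. For a sufficiently small $c$, the function $f=e^{c\mu_1W}$ therefore satisfies
\[
Pf\le(1-c\mu_1^2/2)f+C,
\]
and the same holds for the chain with restarts. Iterating this inequality and applying Fatou's lemma gives $\bpi^\omega f\le C\mu_1^{-2}$. Finally, $W\ge x_2-C$ on $\{x_1<b\}$.
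\end{proof}

The rest of this section is needed only for the algorithm.

\begin{prop}\label{prop:return}
Let $\ell\ge2$. From any state with $\max(x_1,x_2)\le\ell$, the walk reaches $o$ within $C\ell^2$ steps with probability at least $\ell^{-C}$.
\end{prop}

\begin{proof}
We begin with a standard barrier argument. Fix $g\in\mathbb R^2$ and $\varrho>0$. We claim that, for large $\ell$,
\begin{equation}\label{tube}
\PP\big(|M(t)-gt/\ell|\le2\varrho\ell\ \text{ for all }t\le\ell^2\big)\ge c',
\end{equation}
where primed constants and the threshold for $\ell$ may also depend on $g$ and $\varrho$. Put $y_n=M(n\tau)/\ell-gn\tau/\ell^2$, $u(y)=(\varrho^2-|y|^2)^+$ and $f=u^4$. By Taylor's formula and Lemma \ref{lem:refl}, the conditional mean of $f(y_{n+1})-f(y_n)$ is at least
\[
\ell^{-2}\big(c\,u(y_n)^2|y_n|^2-C'u(y_n)^3\big)-C'\ell^{-3}\ \ge\ -C''\ell^{-2}f(y_n)-C'\ell^{-3}.
\]
Kill $y_n$ when it leaves the ball of radius $\varrho$, outside which $f=0$. After $\lceil\ell^2/\tau\rceil$ iterations, the mean of $f$ is still at least a positive constant minus $C'/\ell$. This proves \eqref{tube}.

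We next show that, for large $\ell$, the walk reaches $\{\max(x_1,x_2)\le\ell/2\}$ within $2\ell^2$ steps with probability at least $c$. By \eqref{fluid} and symmetry we may assume that $\mu_2\le0$. Choose $\varrho\le1/8$ so small that, on the event in \eqref{tube}, the error terms of \eqref{path} are at most $\ell/4$ whenever $g_2=0$. Do the same for the interchanged coordinates.

First free the second coordinate, and apply \eqref{tube} to $\tilde M$ with $g=(0,-2)$. Since $\tilde D\le0$, the coordinate $X_2$ is below $b$ at a first time $\sigma\le\ell^2$. If $\mu_1>0$, then $\tilde D(t)=\mu_2t$, and $X_2(\sigma)\ge0$ forces $\mu_2^-\sigma\le2\ell$. In all cases \eqref{fluid} gives $\mu_1^+\sigma\le C\ell$, so $X_1(\sigma)\le C_1\ell$ for a constant $C_1$.

From time $\sigma$, free the first coordinate and apply \eqref{tube} with $g=(-C_1-1,0)$. Now $m<b$, so $D\le C$. By \eqref{path}, $X_2$ stays below $\ell/2$ while $X_1$ falls below $b$ within $\ell^2$ steps. This proves the halving step.

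After $O(\log\ell)$ halvings the walk is in a bounded set, from which iii) leads to $o$.
\end{proof}

\begin{cor}\label{cor:restart}
If $L\ge L(\eps)$ and $\omega\le(\eps/L)^C$, then $\|\bpi^\omega-\bpi\|\le3\eps$.
\end{cor}

\begin{proof}
Let $T\ge0$ be the hitting time of $o$ and $T^+\ge1$ the return time. By the cycle formula, $\bpi^\omega$ is proportional to the measure
\[
\bpi(o)\sum_{t\ge0}(1-\omega)^t\,\PP_o(Z_t\in\cdot\,,\ T^+>t)\ \le\ \bpi .
\]
Since $\PP_{\bpi}(T=t)=\bpi(o)\PP_o(T^+>t)$, this measure has mass $\E_{\bpi}(1-\omega)^T$. Hence, for every $t$,
\[
\|\bpi^\omega-\bpi\|\le2\omega t+2\PP_{\bpi}(T>t).
\]
Observe the stationary walk at the times $0,t_0,\dots,(n-1)t_0$, where $t_0=\lceil CL^2\rceil$. Except with probability at most $\eps$, at least half of the observations satisfy $\max_ix_i<L$. Proposition \ref{prop:return} then gives $\PP_{\bpi}(T>nt_0)\le\eps+(1-L^{-C})^{n/2}$. Take $n=\lceil2L^C\log(4/\eps)\rceil$ and $t=nt_0$.
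\end{proof}

\section{Spectral properties of the invariant measure}\label{sec:spec}
We return to arbitrary $d$. Write $z=e^{\eta+\mathrm i\theta}$, with $\theta$ the principal argument.

\begin{thm}\label{thm:spec}
Let $p=2$ and $d$ be arbitrary, or let $p=1$ and $d=2$. For every $0\le\omega<1$, the $\ell^1$-valued function $\bm\Pi^\omega$ extends analytically to $\{|z|<\exp(c|\theta|^p)\}$, where it satisfies $\|\bm\Pi^\omega(z)\|\le C\theta^{-4}$.
\end{thm}

\begin{proof}
Let $|\eta|\le1/2$. By iii), the Laurent polynomial $\bm A(z)^b-\kappa(1+z^{-1})\bm I$ has nonnegative coefficients. Since $|1+z^{-1}|\le1+e^{-\eta}-c\theta^2$, we have entrywise
\[
|\bm A(z)^b|\le\bm A(e^\eta)^b-c\theta^2\bm I .
\]
For small $c$, the right-hand side is the transform of a nonnegative kernel of total mass $1-c\theta^2$, dominated by the $b$-step kernel of the free walk. Put $t'=b\lfloor t/b\rfloor$. The Cauchy--Schwarz inequality gives
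\begin{equation}\label{CS}
\|\one_\phi\bm A(z)^t\|\le Ce^{-c\theta^2t}\big(\E_\phi e^{2\eta Y_{t'}}\big)^{1/2}.
\end{equation}
As $|Y_t|\le bt$, the series $\sum_t(1-\omega)^t\bm A(z)^t$ converges in operator norm for $|\eta|<c\theta^2$. The convergence is locally uniform and the norm is at most $C\theta^{-2}$. By \eqref{kernel},
\begin{equation}\label{neumann}
\bm\Pi^\omega(z)=\sum_{t\ge0}(1-\omega)^t\,\bm\Psi(z)\bm A(z)^t
\end{equation}
on the part of this region inside the unit disc. Since $\|\bm\Psi(z)\|\le C$, the case $p=2$ follows.

Now let $d=2$ and $0\le\eta\le\eta_0:=c_0|\theta|$. We bound \eqref{CS} by applying \eqref{expY} at $2\eta_0$. Let $K$ be a large constant.

If $\mu_1\le K\eta_0$, we use the first entry of the minimum and obtain
\[
\|\bm\Psi(z)\bm A(z)^t\|\le C\exp\big(-c\theta^2t+(C+K)\eta_0^2t\big).
\]
If $\mu_1>K\eta_0$, we use the second entry and obtain
\[
\|\bm\Psi(z)\bm A(z)^t\|\le C\exp\big(-c\theta^2t+C\eta_0^2t\big)\sum_{m,j}|\bm\Psi(z)(m,j)|\,e^{C\eta_0m}.
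\]
The matrices in the definition of $\bm\Psi$ change $m$ by at most $b$. Hence, for $K$ large enough, \eqref{expB} bounds the last sum by $C\mu_1^{-2}\le C\eta_0^{-2}$.

Having fixed $K$, choose $c_0$ small. In both cases the terms of \eqref{neumann} are then bounded by $C\theta^{-2}e^{-c\theta^2t}$. The series converges locally uniformly for $-c\theta^2<\eta<c_0|\theta|$, with the stated bound.
\end{proof}

\begin{remark}
For $b=1$, Equation \eqref{resolvent} makes this a statement about the spectrum of $\bm R$ under $\bpi_1$, that is, about the singularities of $\bpi_1(\alpha\bm I-\bm R)^{-1}$ studied in \cite{KP}. In the plane they lie in $\{|\alpha|\le e^{-c|\arg\alpha|}\}$, which approaches the point $1$ inside a fixed angle. In general they lie in a region tangent to the unit circle at $1$. This difference produces the orders $\log L$ and $\sqrt L$.
\end{remark}

\section{Approximation of the invariant measure}\label{sec:calc}
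\subsection{Spectral truncation}
Let $\mathcal A\subset(0,1)$ have $N$ elements, and put
\[
G(z)=\prod_{a\in\mathcal A}\frac{z-a}{1-az}=\sum_{n\ge0}G_nz^n .
\]
The mean of $|G'|$ on the unit circle is $N$. Hardy's inequality $\sum_n|f_n|/(n+1)\le4\|f\|_{H^1}$, see \cite{Dur}, applied to $f=G'$ gives $\sum_n|G_n|\le1+4N$.

Let $\mathcal P$ be the orthogonal projection of $\ell^2(\mathbb Z_+)$ onto the span of the sequences $(a^n)_n$, $a\in\mathcal A$. Its kernel consists of the sequences whose generating function is divisible by $G$. Thus $I-\mathcal P=\mathcal G\mathcal G^*$, where the isometry $\mathcal G$ is convolution with $(G_n)$. For $|\alpha|<1$, the operator $\mathcal G^*$ multiplies $(\alpha^n)_n$ by $G(\alpha)$. Consequently,
\begin{equation}\label{proj}
\|\mathcal P\|_{\ell^1\to\ell^1}\le CN^2,\qquad \|(I-\mathcal P)(\alpha^n)_n\|\le\frac{CN|G(\alpha)|}{1-|\alpha|}.
\end{equation}
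We also use the identity
\begin{equation}\label{factor}
1-\Big|\frac{\alpha-a}{1-a\alpha}\Big|^2=\frac{(1-a^2)(1-|\alpha|^2)}{|1-a\alpha|^2}.
\end{equation}

\begin{prop}\label{prop:approx}
Let $0\le\omega<1$, $L\ge2$ and $\bpi^\omega(\max_ix_i\ge L)\le\eps/2$. Suppose that either
\begin{itemize}
\item[i)] $d=2$, $k\ge C\log(L/\eps)$ and $\mathcal A=\bigcup_{r\le\lceil\log_2L\rceil}\mathcal A_{r,k}$, or
\item[ii)] $k\ge C\sqrt L\log(L/\eps)$ and $\mathcal A=\mathcal A_{r,k}$ with $r=\lceil\frac12\log_2L\rceil$.
\end{itemize}
Then some $\nu\in\mathcal V(\mathcal A)$ has $\|\bpi^\omega-\nu\|\le\eps$ and $\ell^2$ norm at most $1$.
\end{prop}

\begin{proof}
Take $p=1$ in case i) and $p=2$ in case ii). We first damp the tails. Put
\[
\chi(n)=1-(1-e^{-n/L})^K,\qquad \nu'(x,j)=\chi(x_1)\cdots\chi(x_d)\,\bpi^\omega(x,j).
\]
For a suitable integer $K=O(\log(1/\eps))$,
\[
\|\bpi^\omega-\nu'\|\le\eps/2+d(1-e^{-1})^K\le3\eps/4 .
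\]
The generating function of $\nu'$ in the level is obtained from
\[
\sum_{l=1}^K(-1)^{l+1}\binom Kl\bm\Pi^\omega(e^{-l/L}z)
\]
by multiplying each phase by a number in $[0,1]$.

Consider the closed curve $z=1/\alpha(\theta)$, where
\[
\alpha(\theta)=\exp\big(-\mathrm i\theta-\tfrac1{2L}-c_1|\theta|^p\big)
\]
and $c_1$ is smaller than the constant $c$ of Theorem \ref{thm:spec}. The generating function is analytic on and inside this curve. On the curve, either $|e^{-l/L}z|\le1$ or $|\theta|\ge c/L$, so its norm is at most $C2^KL^4$. Cauchy's formula gives
\[
\nu'_n=\int\alpha(\theta)^n\bm v(\theta)\,d\theta,\qquad\int\|\bm v(\theta)\|\,d\theta\le C2^KL^4 .
\]
The same holds with any coordinate as the level.

Let $\mathcal P_i$ be $\mathcal P$ acting on coordinate $i$, and put $\nu=\mathcal P_1\cdots\mathcal P_d\,\nu'$. Then $\nu\in\mathcal V(\mathcal A)$, and its $\ell^2$ norm is at most $1$. We have
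\[
I-\mathcal P_1\cdots\mathcal P_d=\sum_i\mathcal P_1\cdots\mathcal P_{i-1}(I-\mathcal P_i),
\]
so \eqref{proj} yields
\begin{equation}\label{total}
\|\nu'-\nu\|\le CN^{2d}\,2^KL^5\max_\theta|G(\alpha(\theta))| .
\end{equation}

On the curve, $1-|\alpha|\ge c(L^{-1}+|\theta|^p)$ and $|1-a\alpha|\le1-a+C(L^{-1}+|\theta|)$. In case i), for every $\theta$ there is an admissible $r$ with $2^{-r}$ comparable to $L^{-1}+|\theta|$. The quantity \eqref{factor} is at least $c$ for all $a\in\mathcal A_{r,k}$, so $|G(\alpha)|\le e^{-ck}$. In case ii) it is at least $c/\sqrt L$ for all $a\in\mathcal A$, so $|G(\alpha)|\le e^{-ck/\sqrt L}$. In either case the choice of $k$ makes \eqref{total} at most $\eps/4$.
\end{proof}

Taking $\omega=0$ proves Theorem \ref{thm:plane} i) and Theorem \ref{thm:all}.

\subsection{Description of the algorithm}
Let $d=2$ and $L\ge L(\eps)$, and write $|x|=x_1+x_2$.
\begin{description}
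\item[Step 1)] Put $s=\lceil C\log(L/\eps)\rceil$ and $\omega=2^{-s}$, with $C$ sufficiently large.
\item[Step 2)] Put $k=\lceil Cs\rceil$ and $\mathcal A=\bigcup_{r\le2s}\mathcal A_{r,k}$.
\item[Step 3)] Solve the normal equations for the minimiser $\hat\nu\in\mathcal V(\mathcal A)$ of
\[
\mathcal E(\nu)=\sum_{x,j}(1+|x|)^3\big[(\nu-(1-\omega)\nu P-\omega\one_o)(x,j)\big]^2 .
\]
\end{description}

\begin{proof}[Proof of Theorem \ref{thm:plane} ii)]
By \eqref{restart}, the residual in $\mathcal E(\nu)$ equals $(\nu-\bpi^\omega)(I-(1-\omega)P)$. The inverse of $I-(1-\omega)P$ has norm at most $1/\omega$ on $\ell^1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{apost}
\|\nu-\bpi^\omega\|\le C\omega^{-1}\mathcal E(\nu)^{1/2}.
\end{equation}

We now exhibit a $\nu$ with small $\mathcal E(\nu)$. The time since the last restart is geometric, so $\bpi^\omega(\max_ix_i\ge n)\le e^{-\omega n/b}$. Proposition \ref{prop:approx} thus applies with box size $\omega^{-2}$ and accuracy $\omega^{20}$. It gives $\nu\in\mathcal V(\mathcal A)$ with $\|\nu-\bpi^\omega\|\le\omega^{20}$ and $\ell^2$ norm at most $1$.

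To handle the weight, fix $j$ and one coordinate, and let $f$ be the generating function of $\nu$ in the other coordinate. The quotient $f/G$ is analytic on $|z|\ge1$, including infinity. Its quadratic means on circles $|z|=\text{const}\ge1$ are therefore at most $1$. On $|z|=1+\omega^2/2$, Equation \eqref{factor} gives $|G|\le4^N$, where $N=|\mathcal A|=O(s^2)$. Hence
\[
|\nu(x,j)|\le\min\big(1,\ 4^N(1+\omega^2/2)^{-\max_ix_i}\big).
\]
Together with the tail bound for $\bpi^\omega$, this yields
\[
\sup_{x,j}\,(1+|x|)^3|(\nu-\bpi^\omega)(x,j)|\le C(N/\omega^2)^3\le C\omega^{-7}.
\]
The steps are bounded, so $\mathcal E(\hat\nu)\le\mathcal E(\nu)\le C\omega^{13}$. By \eqref{apost}, $\|\hat\nu-\bpi^\omega\|\le\eps$, and Corollary \ref{cor:restart} gives $\|\hat\nu-\bpi\|\le4\eps$.

It remains to count operations. There are $|F|N^2=O(s^4)$ unknowns. The normal matrix is positive definite, because $I-(1-\omega)P$ is injective. The matrix $P$ maps a basis function to $a_1^{x_1}a_2^{x_2}$ times a Laurent polynomial in $a_1,a_2$ of bounded degree, which depends on $x$ only through $\min(x_i,2b)$, $i=1,2$. Each entry of the normal equations is therefore built from boundedly many sums $\sum_nn^l(aa')^n$ with $l\le3$, and takes $O(1)$ operations. Gaussian elimination takes $O(s^{12})$ operations.
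\end{proof}

\section{Example: the fork-join queue}\label{sec:fj}
Let $1/2\le\rho=1-\Delta<1$. The walk takes the step $(1,1)$ with probability $\rho/4$ and each admissible step $-e_i$ with probability $1/4$, and otherwise stays put. Conditions \ref{cond} hold with $b=1$ and $\kappa=1/8$. Flatto and Hahn \cite{FlH}, see also \cite{NT}, proved that
\begin{equation}\label{FHformula}
\sum_{n\ge0}\pi_{n,0}z^n=\Delta^{3/2}(1-\rho z)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower} i)]
For $k\ge0$ put $q_k=\sum_m\pi_{m+k,m}$. Balancing the flows between $x_1-x_2=k$ and $x_1-x_2=k+1$ gives $q_k-\pi_{k,0}=q_{k+1}$, as in \cite{NT}. The coefficients of $(1-\rho z)^{-1/2}$ are the moments of the arcsine law on $(0,\rho)$. Hence \eqref{FHformula} gives
\[
q_k=\int_0^\rho\alpha^kw(\alpha)\,d\alpha,\qquad w(\alpha)=\frac{c_0\,\Delta^{3/2}}{(1-\alpha)\sqrt{\alpha(\rho-\alpha)}},
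\]
with an absolute constant $c_0>0$.

Suppose that $\tilde\pi_{n,m}=(\bm u\widehat{\bm R}^n\bm V)_m$ satisfies \eqref{order}, and put $\tilde q_k=\sum_m\tilde\pi_{m+k,m}$. Then $\|q-\tilde q\|\le\eps$, and $\tilde q$ satisfies the recurrence given by the characteristic polynomial of $\widehat{\bm R}$. Since $\tilde q$ is summable, the roots of modulus at least $1$ may be removed from that polynomial. Let $G$ be the Blaschke product of the remaining roots, with multiplicities. Its degree is at most $N$. The Taylor coefficients of
\[
f(z)=G(z)\,\overline{G(\bar z)}\,\frac{1-\rho^2}{(1-\rho z)^2}
\]
satisfy $\sum_kf_k\tilde q_k=0$. Also $|f_k|\le1$, because $|f|$ has mean $1$ on the unit circle. Therefore
\[
\eps\ \ge\ \sum_kf_kq_k=\int_0^\rho|G(\alpha)|^2\frac{1-\rho^2}{(1-\rho\alpha)^2}\,w(\alpha)\,d\alpha .
\]

Substitute $s=(1-\alpha)/(1+\alpha)$. Keep only the range $s_0\le s\le e^Hs_0$, where $s_0=\Delta/(1+\rho)$ and $H=\frac18\log(1/\Delta)\ge1$. On this range $\Delta\le1-\alpha\le2e^H\Delta$ and $|d\alpha|\ge\Delta\,ds/(2s)$, so
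\[
\eps\ge ce^{-7H/2}\int_{s_0}^{e^Hs_0}|G|^2\,\frac{ds}s .
\]
In the variable $s$, a factor of $G$ has modulus $|s-\zeta|/|s+\bar\zeta|$ with $\operatorname{Re}\zeta>0$. This is at least $|s-|\zeta||/(s+|\zeta|)$. Following Newman \cite{New}, we use
\[
\int_0^\infty\log\frac{s+1}{|s-1|}\,\frac{ds}s<5
\]
and Jensen's inequality to obtain $\eps\ge c\exp(-7H/2-10N/H)$. For $\eps\le\Delta$ and small $\Delta$, it follows that
\[
N\ge c\log(1/\Delta)\log(1/\eps).
\]
Each coordinate is an M/M/1 queue, so $L(\eps)\le2+\Delta^{-1}\log(4/\eps)$. This is at most $C\Delta^{-2}$ when $\eps\ge e^{-1/\Delta}$, which completes the proof.
\end{proof}

\section{Example: a walk in the octant}\label{sec:oct}
The following walk is held near the third axis for a very long time, during which $x_3$ grows. It then escapes, and travels near the plane $x_1=x_2$ while $x_3$ drains. A fixed fraction of the equilibrium mass thus lies in a thin diagonal band, and such a distribution has no approximation of low rank.

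Fix an integer $p\ge4$, and put $a=1/20$ and $\gamma=1/1230$. A number $\vartheta\le1/4$ depending on $p$ is chosen below, and $\delta>0$ tends to zero. The steps have probability $a$ times the following weights:
\[
\begin{array}{c|c}
\text{step}&\text{weight}\\\hline
\pm(e_1-e_2)&1\\
e_i\ \ (i=1,2)&\vartheta+\delta\\
-e_i\ \ (i=1,2)&\vartheta+\one\{x_{3-i}=0\}+\one\{x_3=0\}\\
e_3&\gamma+\one\{x_1=x_2=0\}\\
-e_3&2\gamma
\end{array}
\]
Steps that leave the octant are suppressed, and with the remaining probability the walk stays put. Conditions \ref{cond} hold with $b=1$ and $\kappa=a\min(\vartheta,\gamma)$. In this section constants may depend on $p$ but not on $\delta$, which is taken sufficiently small.

When the third coordinate is freed, $U=(X_1,X_2)$ is a Markov chain. Put $S=U_1+U_2$ and $\ell=\lfloor\vartheta/\delta\rfloor$. An \emph{excursion} of $U$ starts at $0$ and ends at the first positive time at which $S\in\{0,\ell\}$. Let $1/\Theta$ be the probability that it ends with $S=\ell$.

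\begin{lem}\label{lem:trap}
For a suitable $\vartheta$, an excursion has mean length at most $41$, and $\Theta\ge\ell^p$.
\end{lem}

\begin{proof}
Let $f=S^p+S^{p-2}U_1U_2$. Choose $A=A(p)\ge1$ such that, for $S\ge1$, the two forward differences of $f$ sum to at most $AS^{p-1}$, and its two second differences at interior points sum to at most $AS^{p-2}$. Put $\vartheta=1/(4A)$, and let $1\le S\le\ell$.

In the interior, the steps $\pm(e_1-e_2)$ together contribute $-2aS^{p-2}$ to the drift of $f$. The total drift is therefore at most $a(-2+A\vartheta+A\delta S)S^{p-2}$. On an axis the drift is at most
\[
a\big[S^{p-2}(S-1)+(S-1)^p-S^p+2A\vartheta S^{p-1}\big]\le a(-1+2A\vartheta)S^{p-1}.
\]
In both cases it is at most $-a/2=-1/40$. After the first step of an excursion we have $f\le1$, while $f\ge\ell^p$ when $S=\ell$. Optional stopping gives both claims.
\end{proof}

\begin{lem}\label{lem:escape}
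Put $w=\lceil C\sqrt\Theta\rceil$ with $C$ large. From any point with $S=\ell$, with probability at least $c$, the chain $U$ never visits $0$ and
\[
|U_i(t)-a\delta t|\le w/4\qquad\text{for all }t\le\Theta,\ i=1,2 .
\]
In particular, from any starting point the mean number of visits of $U$ to $0$ is $O(\Theta)$.
\end{lem}

\begin{proof}
By symmetry let $U_2(0)\ge\ell/2$. Let $\sigma\ge0$ be the first time at which $U_1\ge\ell/100$ or $U_2\le\ell/4$, and put $y=\ell/100+1$.

Before $\sigma$, the drift of $U_1$ is at least $a\one\{U_1=0\}$, and that of $U_1^2$ is at least $a$. Hence $a\E\sigma\le y^2$, and the mean time spent at $U_1=0$ before $\sigma$ is at most $y/a$. The coordinate $U_2$ has drift at least $-2a\one\{U_1=0\}$ and moves with probability at most $4a$. It follows that $\E(U_2(0)-U_2(\sigma))^+\le4y$. By Markov's inequality, with probability at least $1/2$ we have $\sigma\le\ell^2$ and $\min_iU_i(\sigma)\ge\ell/100$.

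From then on, until it meets an axis, $U$ is an ordinary random walk with mean step $a\delta(1,1)$. Scale space by $\delta$ and time by $\delta^2$. As $\delta\to0$, the increments converge to a non-degenerate Brownian motion with drift $a(1,1)$, and $\delta\ell\to\vartheta$. By Donsker's theorem, for any fixed $K$ the walk reaches $\{\min_iU_i\ge K/\delta\}$ without meeting an axis with probability bounded from below. For large $K$, an exponential martingale bound shows that it then avoids the axes forever with probability at least $1/2$.

By Kolmogorov's inequality, the ordinary walk stays within $C\sqrt\Theta$ of its mean for $\Theta$ steps, except on an event whose probability is arbitrarily small for large $C$. The part of the path before $\sigma$ is absorbed in $w$, since $\ell^2\le\sqrt\Theta$.

Finally, each visit to $0$ is the last one with probability at least $c/\Theta$.
\end{proof}

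\begin{prop}\label{prop:band}
The walk is positive recurrent, and $\E_{\bpi}|X|\le C\Theta$, where $|x|=x_1+x_2+x_3$. Put $I_i=[iw,(i+1)w)$. There are a constant $c_1\in(0,1]$ and an integer $n\ge c\delta\sqrt\Theta$ such that
\begin{equation}\label{band}
\bpi(x_1\in I_i,\ x_2\in I_i)\ge c_1/n,\qquad 0\le i<n .
\end{equation}
\end{prop}

\begin{proof}
The sum $|x|$ changes by at most $1$ in a step. Its drift is at most $-a\gamma/2$ whenever $(x_1,x_2)\ne0$. Let $T$ be an integer and $|x|>2T$. Either $x_1+x_2>T$, and $(X_1,X_2)$ cannot reach $0$ in $T$ steps, or $x_3>T$, and $(X_1,X_2)$ agrees with $U$ for $T$ steps. By Lemma \ref{lem:escape},
\[
\E_x|X(T)|-|x|\le-a\gamma T/2+C\Theta .
\]
Take $T$ to be a large constant multiple of $\Theta$, rounded up. Then, for all $x$,
\[
\E_x|X(T)|^2-|x|^2\le-cT|x|+CT^2 .
\]
Foster's criterion and the associated moment bound \cite[Chapters 11 and 14]{MT} give positive recurrence and $\E_{\bpi}|X|\le C\Theta$.

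Now start from $\bpi$. By the negative drift of $|x|$, with probability at least $1/2$ the walk reaches $x_1=x_2=0$ within $C\Theta$ steps. With probability at least $a^H$ it then takes $H$ consecutive steps $e_3$, where $H$ is a large constant. Restart the clock at this moment and free the third coordinate. Then
\[
X_3(t)=X_3(0)+aK_t-a\gamma t+M_t,
\]
where $K_t$ counts the visits of $U$ to $0$ before $t$, and $M$ is a martingale with bounded increments.

Let $n_*$ be the index of the first excursion that ends with $S=\ell$. It is geometric with mean $\Theta$. Extend the first $n_*$ excursions to an infinite independent sequence, with lengths $\tau_1,\tau_2,\dots$ We use three events:
\begin{itemize}
\item $\tau_1+\dots+\tau_k\le410k$ for all $k$. This has probability at least $0.9$, by Lemma \ref{lem:trap} and the maximal ergodic inequality.
\item $M_t>-H-a\gamma t$ for all $t$. This has probability at least $0.9$ for large $H$.
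\item $\Theta/4\le n_*\le4\Theta$. This has probability at least $0.5$.
\end{itemize}
On their intersection, $t_*=\tau_1+\dots+\tau_{n_*}$ lies between $\Theta/4$ and $1640\,\Theta$. For $t\le t_*$ we have $K_t\ge t/410=3\gamma t$, and hence $X_3(t)>a\gamma t$. So the freed walk agrees with the original one up to $t_*$.

We have shown that, with probability at least $c$, the stationary walk reaches within $C\Theta$ steps a state with $x_1+x_2=\ell$ and $x_3\ge a\gamma\Theta/4$. From such a state, $(X_1,X_2)$ agrees with $U$ for $a\gamma\Theta/4$ steps. On the event of Lemma \ref{lem:escape}, it lies in $I_i\times I_i$ whenever $(i+\frac14)w\le a\delta t<(i+\frac34)w$. It therefore spends at least $cw/\delta$ steps in this square, for each
\[
0\le i<n:=\lfloor a^2\gamma\delta\Theta/(4w)\rfloor .
\]
All this happens before time $C\Theta$. By stationarity, each square has probability at least $cw/(\delta\Theta)$. Since $\delta\sqrt\Theta\to\infty$, we have $n\ge c\delta\sqrt\Theta$, and \eqref{band} follows.
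\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} ii)]
Put $\eps=c_1/8$, and take an approximation of order $N$ satisfying \eqref{order}. Let $Q_{ik}$ be the mass that it assigns to $\{x_1\in I_i,\ x_2\in I_k\}$, for $0\le i,k<n$. The matrix $Q$ has rank at most $N$, and $\sum_{i,k}|Q_{ik}|\le2$.

By \eqref{band}, at most $n/4$ indices have $|Q_{ii}|<c_1/(2n)$. At most $n/4$ rows have absolute sum larger than $8/n$. Delete the rows and columns with these indices, and multiply each remaining row by a number of modulus one that makes its diagonal entry positive. The resulting matrix has trace at least $c_1/4$. It has at most $N$ nonzero eigenvalues, each of modulus at most $8/n$. Hence $N\ge c_1n/32$.

Lemma \ref{lem:trap} gives $\delta\ge c\Theta^{-1/p}$, and Markov's inequality gives $L(\eps)\le C\Theta$. Therefore
\[
N(\eps)\ge c\,\Theta^{1/2-1/p}\ge c\,L(\eps)^{1/2-1/p}.
\]
As $\delta\to0$ we have $\Theta\to\infty$, and so $L(\eps)\ge N(\eps)\to\infty$. Choosing $p>1/\eta$ settles the case $d=3$.

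For $d>3$, add $d-3$ coordinates that are fixed stable lazy birth-death chains. At each step, move either the three-dimensional walk or one of the new coordinates, chosen uniformly. The equilibrium distribution is a product, so \eqref{band}, the moment bound and the rank argument are unchanged.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}
Under Conditions \ref{cond}, spectral truncation does not require an exact series of product-forms. In the quarter plane, stability confines the spectrum of $\bm R$ under the equilibrium vector to a fixed angle. Polylogarithmically many prescribed ratios then suffice, and their coefficients come from one least squares problem. In the octant this fails, and the best exponent of $L$ that is valid for all such walks is $1/2$.

The results have limitations. The error is measured in $\ell^1$, so they do not give relative accuracy in the far tail, and the approximations may have negative entries. The algorithm needs an upper bound on $L(\eps)$, although only its logarithm affects the cost. The constants grow with $b$, $|F|$ and $1/\kappa$, and we have not optimised them or the exponent $12$.

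Two questions seem natural. Can the planar order be achieved by a genuine finite-phase Markov chain? And in dimension three, can the exponent $1/2$ be attained with one fixed value of $\kappa$?

\end{document}
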